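# On the Cut Lower Bound for the Capacitated Vehicle Routing Problem on a General Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the standard lower bound for capacitated vehicle routing on a tree when the network is no longer a tree. There is one depot, lengths are symmetric, the fleet is unlimited, and demands are splittable. The bound is the minimum length of an Eulerian multigraph that crosses every cut often enough to carry the demand behind it. It remains valid if vehicles may transfer loads to each other. On trees the optimal cost is at most $4/3$ times the bound, while the known factor for general networks is 2. We prove that the factor is at most $2-10^{-36}$ on every network. In Euclidean space of any fixed dimension at least two, we determine the asymptotic worst-case factor, as the bound grows relative to the largest distance from the depot to a customer. It is exactly $e/(e-1)=1.58197\ldots$. Thus load transfers can save a fraction $1/e$ of the cost of large Euclidean instances, and asymptotically no more. For unsplittable demands the corresponding asymptotic factor is exactly 2.

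## 1 Introduction

Let $G=(V,E)$ be a connected undirected network with positive edge lengths $w$ and a depot $r\in V$. Every vertex $v\ne r$ has a demand $D(v)\ge 0$, and is a *customer* if $D(v)>0$. A *tour* is a closed walk through $r$ that delivers at most one unit in total to the vertices it visits. Several tours may share a customer, and the number of tours is not limited. We write $OPT$ for the minimum total length of tours that serve all demands.

When $G$ is a tree rooted at $r$, the edge $a$ above a subtree $T_v$ is used by at least $\lceil D(T_v)\rceil$ tours. Hence $\sum_a 2w(a)\lceil D(T_v)\rceil$ is a lower bound on $OPT$. Hamaguchi and Katoh [11] found tours within a factor $3/2$ of this bound. Asano, Katoh and Kawashima [4] reduced the factor to $1.35078$ and showed that it cannot be below $4/3$, and Becker [5] attained $4/3$. Mathieu and Zhou [13] later gave an approximation scheme for unit demands on trees by other means.

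The bound extends to every network. Call a multigraph $H$, made of copies of edges of $G$, *admissible* if all its degrees are even and

$$|\delta_H(S)|\ \ge\ 2\lceil D(S)\rceil\qquad\text{for all } S\subseteq V-\{r\}, \tag{1}$$

where $\delta_H(S)$ is the set of edges of $H$ with exactly one end in $S$. The *cut lower bound* $LB$ is the minimum length of an admissible multigraph. On a tree it equals the sum above.

There are two reasons to study the ratio $OPT/LB$. First, $LB$ is essentially the integer relaxation of split delivery routing due to Belenguer, Martinez and Mota [6], and exact algorithms are built on relaxations of this kind [2, 14]. Second, suppose that vehicles may transfer loads to each other at vertices. Each set $S$ must still be entered at least $\lceil D(S)\rceil$ times, so the union of their walks is admissible. The ratio therefore limits what transfers can save.

The tour partitioning method of Haimovich and Rinnooy Kan [10] and Altinkemer and Gavish [1] gives $OPT\le 2LB$. In the more general $k$-delivery problem, Charikar, Khuller and Raghavachari [8] bounded the ratio of the optima without and with temporary unloading by 4, and He and Zhang [12] recently reduced it to 2. Blauth, Traub and Vygen [7] improved on tour partitioning as an approximation algorithm. Their analysis starts from the tours of an optimal solution, so it gives no bound in terms of $LB$. To our knowledge, no constant below 2 was known for $OPT/LB$, even in the plane.

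In this paper we prove the following, where $\Delta$ is the largest distance from $r$ to a customer.

* On every network, $OPT\le(2-10^{-36})LB$ (Theorem 1).
* If the metric has doubling constant $\lambda$, then $OPT\le(\frac e{e-1}+\varepsilon)LB+C(\varepsilon,\lambda)\Delta$ (Theorem 2). This covers Euclidean spaces of fixed dimension.
* Under the same assumption, the optimal cost with unsplittable demands is at most $(2+\varepsilon)LB+C(\varepsilon,\lambda)\Delta$, and the factor 2 is best possible (Theorem 3). Archetti, Savelsbergh and Speranza [3] proved that splitting saves at most half of the cost. On large doubling instances, splitting and transfers together save asymptotically no more than that.
* The factor $e/(e-1)$ is best possible in the plane, even against plans with actual transfers (Theorem 4). The example also shows that the factor $4/3$ fails on series-parallel networks.

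The constant in Theorem 1 is not optimized, and we do not determine the exact worst case over all networks. We claim no new approximation ratio, since computing $LB$ includes the traveling salesman problem.

The basic idea is to decompose an admissible multigraph into closed walks with designated points, called peaks, that are distributed like the demand. We then cut the walks into short pieces and relink the pieces according to random labels. We borrow from [7] the focus on instances with a nearly tight radial bound, and the language of peaks, clusters and detours (see also [9]). Unlike the tours in [7], our walks may carry arbitrarily large loads, and the cluster of a peak may lie on other walks.

## 2 Preliminaries

We regard edges as line segments, so that a walk may turn at an interior point. Such turns can be removed from a tour without lengthening it. Let $dist$ be the shortest-path distance and $d(v)=dist(r,v)$. For any demand function $D'$, let $OPT(D')$ be its optimal cost and let

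$$R(D')=2\sum_v D'(v)\,d(v)$$

be its *radial bound*. Auxiliary demand functions may have demand at $r$, which is served at no cost. We write $R=R(D)$.

Fix an admissible $H$ with $w(H)=LB$. By (1), a component that avoids $r$ has no customer. So we may assume that $H$ is connected and contains $r$ and all customers. Give $H$ an Eulerian orientation. A flow on $H$ assigns a real number to each edge, a negative value meaning flow against the orientation. By (1) and the max-flow min-cut theorem, there is a flow $f$ with $|f_a|\le1$ and net inflow $2D(v)$ at every $v\neq r$. Thus

$$R=\sum_{a=(u,v)\in H}f_a\,\bigl(d(v)-d(u)\bigr)\ \le\ \sum_{a\in H}w(a)|f_a|\ \le\ LB. \tag{2}$$

We use tour partitioning [1, 10] in the following form. Suppose that a demand $D'$ is *placed* on some walks, that is, each portion of it is attached to one visit to its vertex. To *cut a walk with period $b$*, list its portions in walking order as consecutive half-open intervals starting at 0. Choose $\theta\in[0,b)$ uniformly, and cut at the positions $\theta,\theta+b,\ldots$. Each cut divides the walk at the corresponding visit, and divides the portion there. To *ground* an end of a walk is to join it to $r$ by a shortest path.

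**Fact 1:** Every resulting piece has load at most $b$. A portion of size $x$ receives $x/b$ cuts in expectation. Hence grounding both ends at every cut costs $R(D')/b$ in expectation.

Applying this with $b=1$ to an Euler tour of $H$, we have the following lemma.

**Lemma 1** *$R\le LB\le OPT\le LB+R$.*

## 3 Decomposing and Relinking Operations

A *decomposition* of $H$ is a partition of its edges into closed walks $W_1,\dots,W_k$, where $W_i$ consists of two walks from $r$ to a vertex $p_i$. We call these two walks the *legs* and $p_i$ the *peak* of $W_i$. The peak need not be the farthest vertex of $W_i$. Put

$$h_i=d(p_i),\qquad x_i=w(W_i)-2h_i .$$

Let $Q$ be a subwalk of a leg, running from $u$ to $v$ in the direction of the peak. Its *detour* is $w(Q)+d(u)-d(v)$. Detours are nonnegative and additive along a leg, and the detours of the two legs of $W_i$ sum to $x_i$.

The first operation finds a decomposition whose peaks follow the demand.

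**Lemma 2** *Let the customers be partitioned into cells. There is a random flow $g\in\{-1,1\}^H$ with $\mathbf E g=f$ such that every outcome has the following properties.*

*(i) The net inflow at each $v\ne r$ is $2z(v)$, where $z(v)$ is a nonnegative integer that is zero unless $v$ is a customer. For every cell $X$, $|z(X)-D(X)|<1$.*

*(ii) If $z\neq0$, then $H$ has a decomposition whose peaks are the vertices $v\ne r$, each taken $z(v)$ times.*

Proof. Since the orientation is Eulerian, $y=(1+f)/2\in[0,1]^H$ has net inflow $D(v)$ at each $v\ne r$. For every cell $X$ add a node, an arc carrying $D(v)$ from each $v\in X$ to that node, and an arc carrying $D(X)$ from the node to $r$. This gives a circulation. By the integrality of flows, it is the mean of a random integral circulation that rounds every arc value up or down. Let $y'$ be the part of this circulation on $H$, and put $g=2y'-1$. Then $\mathbf E g=f$ and (i) holds.

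The flow $g$ splits into edge-disjoint cycles and paths, with $2z(v)$ paths from $r$ to each $v$. Pair the paths with a common last vertex, and take them as legs. As long as cycles remain, one of them meets a leg, because $H$ is connected. Insert it into that leg. □

If $z=0$, we use an Euler tour of $H$ as the only walk, with peak $r$.

The second operation turns a decomposition into tours. Let $D'$ be a demand function on the vertices of $H$, written as $D'=D_*+\sum_P D_P$. We call the indices $P$ *pools*. Each pool has a *center* $c_P$, which is any point of the network, and a set $I_P\subseteq\{1,\dots,k\}$. We require that the sets $I_P$ be disjoint and that the total demand $n_P=\sum_vD_P(v)$ satisfy

$$n_P\le |I_P|+1 .$$

The *spread* of the pools is

$$sp=\sum_P\Bigl(\sum_vD_P(v)\,dist(v,c_P)+\sum_{i\in I_P}dist(p_i,c_P)\Bigr).$$

For a positive integer $m$ let

$$\kappa_m=\frac1{(1+1/m)^m-1}.$$

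Then $\kappa_2=4/5$, and $\kappa_m\to1/(e-1)$ as $m\to\infty$.

**Lemma 3** *For all positive integers $m$ and $M$,*

$$\begin{aligned}OPT(D')\ \le\ & w(H)+\Bigl(\kappa_m+\frac1M\Bigr)\sum_P2n_P\,d(c_P)+(2m+1)\bigl(R(D_*)+2\,sp\bigr)\\&+10\sqrt{m^3M}\,\sum_Pd(c_P)\sqrt{|I_P|+1}.\end{aligned}$$

Proof. Place $D'$ on the legs, keeping the portions of $D_*$ and of the different $D_P$ separate. We proceed in four steps.

**Step 1:** Cut every leg with period $M$ and ground the new ends. Call the resulting subwalks *blocks*. By Fact 1 we can fix an outcome of cost at most

$$\frac{R(D')}M\ \le\ \frac1M\sum_P2n_P\,d(c_P)+R(D_*)+2\,sp. \tag{3}$$

**Step 2:** Cut the blocks independently with period $1/(2m)$. Each *piece* has an *upper end*, on the side of the peak, and a *lower end*. The two ends created by a cut of this step in a portion of $D_P$ *belong to* $P$. The two upper ends at the peak of $W_i$ also belong to $P$ when $i\in I_P$.

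Extend every end that belongs to $P$ by a shortest path to $c_P$. Ground the ends created in portions of $D_*$. If $i$ lies in no set $I_P$, join the two upper ends at $p_i$ to each other at no cost. By Fact 1, the expected cost of this step is at most

$$4m\,sp+2m\,R(D_*). \tag{4}$$

**Step 3:** Give the pieces independent random labels in $\{1,\dots,m\}$, where label $j$ has probability

$$\pi_j=\frac{\kappa_m}{m}\Bigl(1+\frac1m\Bigr)^{m-j}.$$

These probabilities sum to 1. In each pool and for each $j<m$, link as many lower ends of label $j$ as possible to distinct upper ends of label $j+1$. This is free, since all these ends are at the center. Labels increase along links, so the pieces form *chains* of at most $m$ pieces. Every chain has load at most $1/2$, one unlinked upper end and one unlinked lower end.

**Step 4:** In each pool, join the unlinked upper ends in pairs, and ground the remaining one if their number is odd. Ground all unlinked lower ends of the pool.

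Now the lower end of every chain leads to $r$. Its upper end leads either to $r$ or to the upper end of another chain. We have therefore obtained tours of load at most 1.

It remains to count the ends grounded in Step 4. Fix a pool $P$ and put $N=|I_P|+1$. Let $Y_j$ and $Z_j$ be the numbers of its lower and upper ends of label $j$. The count is at most

$$1+Y_m+\sum_{j<m}(Y_j-Z_{j+1})^+ .$$

We have $\mathbf EY_j=2mn_P\pi_j$. Since $(m+1)\pi_{j+1}=m\pi_j$ and $|I_P|\ge n_P-1$,

$$\mathbf EZ_{j+1}=(2mn_P+2|I_P|)\,\pi_{j+1}\ \ge\ \mathbf EY_j-2\pi_{j+1}.$$

A block has at most $2mM+1\le 3mM$ pieces. Thus each of $Y_j$ and $Z_j$ is a sum, over the blocks, of independent variables in $[0,3mM]$. Its mean is at most $4mN\pi_j$, so its variance is at most $12m^2MN\pi_j$.

The expectation of $(Y_j-Z_{j+1})^+$ is at most $2\pi_{j+1}$ plus the two standard deviations. Using $\sum_j\sqrt{\pi_j}\le\sqrt m$, the expected count is at most

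$$2\kappa_mn_P+3+2\sqrt{12m^3MN}\ \le\ 2\kappa_mn_P+10\sqrt{m^3MN}.$$

Each of these ends costs $d(c_P)$. Adding $w(H)$, (3) and (4) proves the lemma. □

## 4 Upper Bound for General Networks

Lemma 3 improves on tour partitioning when many peaks lie close together. In a general network this need not happen. We therefore prepare three strategies and choose the best. We use the constants

$$\sigma=10^{-36},\quad\tau=10^{-18},\quad\rho=10^{-3},\quad K=10^8,\quad\xi=10^{-6}.$$

Assume that there is a customer, and scale the lengths so that $LB=w(H)=1$. If $R\le1-\sigma$, Lemma 1 gives $OPT\le 2-\sigma$. So we assume $R>1-\sigma$ in the definitions and lemmas of this section.

Apply Lemma 2 with any cells. Since $\mathbf E|g_a-f_a|=1-f_a^2\le2(1-|f_a|)$, it follows from (2) that some outcome satisfies

$$\tfrac12\sum_a w(a)|g_a-f_a|\le\sigma .$$

Fix this outcome. The flow $(g-f)/2$ has net inflow $z(v)-D(v)$ at every $v\neq r$. Splitting it into paths and cycles gives a way to move the demand to the peaks at cost at most $\sigma$, with $r$ supplying or absorbing the difference. In particular $z\ne0$, since otherwise $R\le2\sigma$. So we can write

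$$D=D_0+D_1+\dots+D_k\quad\text{on }V-\{r\}.$$

Here $D_0$ is the demand moved to $r$, and the *cluster* $D_i$ is the demand moved to the peak of $W_i$. Each cluster has total demand exactly 1, part of which may be at $r$. With $s_i=\sum_vD_i(v)\,dist(v,p_i)$ we have

$$\tfrac12R(D_0)+\sum_is_i\le\sigma. \tag{5}$$

As $R(D_i)\le2h_i+2s_i$, we obtain

$$1-3\sigma\le2\sum_ih_i\le1,\qquad\sum_ix_i\le3\sigma. \tag{6}$$

Let $B_i$ be the set of points within distance $\rho h_i$ of $p_i$. Choose a maximal family of disjoint sets $I_P$, each consisting of $K$ indices whose balls $B_i$ have a common point $c_P$. An index is *dense* if it lies in one of these sets, and *sparse* otherwise. By maximality, every point lies in fewer than $K$ balls with sparse indices.

Let $t_i$ be the largest value of $d$ at a vertex that $W_i$ shares with another walk, with $t_i=0$ if $k=1$. The choice of strategy depends on

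$$\alpha=2\sum_{i\text{ dense}}h_i\qquad\text{and}\qquad\Theta=\sum_it_i .$$

**Theorem 1** *On every network, $OPT\le(2-10^{-36})\,LB$.*

Proof. We may assume $LB=1$ and $R>1-\sigma$. Lemmas 5, 6 and 7 below give

$$OPT\le\min\Bigl\{\,2-\frac\alpha{10}+2\xi,\ \ 2.02+100\alpha-\frac\Theta2+3\xi,\ \ 1+6\Theta+12\sigma\Bigr\}.$$

If $\alpha\ge10^{-4}$, the first value is at most $2-8\cdot10^{-6}$. If $\Theta\le1/10$, the third is below $1.61$. In the remaining case the second is below $1.99$. □

Before describing the strategies, we show that nearly all of a sparse cluster can be collected by a short walk. For sparse $i$, let $D_i'$ be the part of $D_i$ within distance $\tau h_i$ of $p_i$. Put

$$D_*=D_0+\sum_{i\text{ sparse}}(D_i-D_i').$$

**Lemma 4** *We have $R(D_*)\le6\tau$. For every sparse $i$ there is a closed walk $C_i$ through $p_i$ that visits all the demand $D_i'$, and these walks satisfy $\sum_iw(C_i)\le\xi$.*

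Proof. If $dist(v,p_i)>\tau h_i$, then $d(v)\le(1+1/\tau)\,dist(v,p_i)$. By (5) and $\sigma=\tau^2$,

$$R(D_*)\le2\sigma+2(1+1/\tau)\sigma\le6\tau.$$

For sparse $i$, a *passage* is a maximal subwalk of any leg that stays in $B_i$ and comes within $\tau h_i$ of $p_i$. Every leg starts at $r\notin B_i$. So a passage starts on the boundary of $B_i$ and has length at least $(\rho-\tau)h_i\ge\rho h_i/2$. Each position on a leg lies in fewer than $K$ passages, and the legs have total length 1. If $N_i$ is the number of passages for $i$, it follows that

$$\sum_{i\text{ sparse}}N_ih_i\le2K/\rho .$$

In each passage take the subwalk $Q$ from its first to its last point within $\tau h_i$ of $p_i$, and join both ends of $Q$ to $p_i$. The length of $Q$ is at most its detour plus $2\tau h_i$, and the joins add at most $2\tau h_i$. Let $C_i$ be the concatenation of these closed walks. It visits all of $D_i'$, since every customer lies on a leg.

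The subwalks $Q$ cover each position fewer than $K$ times, so by (6) their detours sum to at most $3K\sigma$. Hence $\sum_iw(C_i)\le8K\tau/\rho+3K\sigma\le\xi$. □

**Strategy 1:** For every sparse $i$, one vehicle goes to $p_i$, follows $C_i$ to serve $D_i'$, and returns. By (6) and Lemma 4 these vehicles cost at most $1-\alpha+\xi$.

The remaining demand is $D_*+\sum_PD_P$, where $D_P=\sum_{i\in I_P}D_i$ and $n_P=|I_P|=K$. Since $dist(p_i,c_P)\le\rho h_i$ for $i\in I_P$,

$$\sum_P2K\,d(c_P)\le(1+\rho)\alpha,\qquad sp\le\sigma+\rho\alpha .$$

By Lemma 3 with $m=2$ and $M=20$, this demand can be served at cost at most

$$1+0.85(1+\rho)\alpha+5(6\tau+2\sigma+2\rho\alpha)+10\sqrt{160}\,\frac{\sqrt{K+1}}{2K}(1+\rho)\alpha\ \le\ 1+0.9\alpha+\xi .$$

Adding the two costs gives the following lemma.

**Lemma 5** *Strategy 1 costs at most $2-\alpha/10+2\xi$.*

**Strategy 2:** This strategy reserves a little room in each vehicle for the demand along its legs. Place $D_*$ and all dense clusters on the legs. Their radial bound is at most $6\tau+\alpha+2\sigma\le\alpha+8\tau$. Cut every leg with period $0.01$ and ground the new ends. By Fact 1, this turns $H$ into tours of total length at most $1+100(\alpha+8\tau)$.

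The tour formed by the two pieces at the peak of $W_i$ has load at most $0.02$. For sparse $i$, we let it also follow $C_i$ and serve $0.98D_i'$. This adds at most $\xi$ in total.

The demand left is $0.02\sum_iD_i'$, and its radial bound is at most $0.02$. Let $T$ be the length of a shortest closed walk through $r$ and all peaks. Insert the walks $C_i$ into it and apply Fact 1 with period 1. This serves the rest at cost at most $T+\xi+0.02$.

We claim that

$$T\le1+3\sigma-\Theta/2 .$$

For every $i$ with $t_i>0$, choose a vertex $v_i$ of $W_i$ with $d(v_i)=t_i$ that lies on another walk $W_{j(i)}$. Mark the walks independently with probability $1/2$. If $W_i$ is marked and $W_{j(i)}$ is not, replace $W_i$ by a trip along a leg from $v_i$ to $p_i$ and back. The length of this trip is at most

$$2(h_i-t_i+x_i)=w(W_i)-2t_i+x_i.$$

Unmarked walks are kept, so the result is a connected Eulerian multigraph containing $r$ and all peaks. Each replacement occurs with probability $1/4$. Taking expectations and using (6) proves the claim. Summing the costs, we have the following lemma.

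**Lemma 6** *Strategy 2 costs at most $2.02+100\alpha-\Theta/2+3\xi$.*

**Strategy 3:** If the walks meet only near the depot, condition (1) applies to the far part of each walk separately. For $t\ge0$, let $\nu_i(t)$ be the number of edges $uv$ of $W_i$ with $d(u)\le t<d(v)$. This is a right-continuous step function with even values. It is at least 2 for $t<h_i$, and its integral is at most $w(W_i)=2h_i+x_i$. Therefore

$$\int_0^\infty(\nu_i(t)-2)^+\,dt\le x_i. \tag{7}$$

Let $u_i$ be the smallest $t\ge t_i$ with $\nu_i(t)\le2$. By (7), $u_i\le t_i+x_i/2$. Let $S_i$ be the set of vertices $v$ of $W_i$ with $d(v)>u_i$. These vertices lie on no other walk. Hence $|\delta_H(S_i)|=\nu_i(u_i)\le2$, and (1) gives $D(S_i)\le1$.

If $S_i\ne\emptyset$, then $W_i$ enters $S_i$ exactly once. Cut $W_i$ at the vertex just before it enters and at the vertex just after it leaves, and ground the four ends. This costs at most $4u_i$. The middle part becomes a tour that serves $S_i$.

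Let $D''$ be the demand outside all the sets $S_i$. It lies on the remaining closed walks, and by Fact 1 it is served at an additional cost of at most $R(D'')$.

To bound $R(D'')$, let $X_t$ be the set of vertices $v$ with $d(v)>t$ that lie on a walk $W_i$ with $u_i>t$. It contains every vertex with $D''(v)>0$ and $d(v)>t$. Every walk $W_j$ through a vertex $v\in X_t$ has $u_j>t$. Indeed, this is immediate if $v$ lies on only one walk, and otherwise $u_j\ge t_j\ge d(v)>t$. So an edge leaving $X_t$ belongs to such a walk, and its other end has $d\le t$. By (1),

$$2D(X_t)\le|\delta_H(X_t)|\le\sum_{j:\,u_j>t}\nu_j(t).$$

Integrating over $t$ and using (7) gives $R(D'')\le\sum_j(2u_j+x_j)$. The total cost is at most

$$1+\sum_i(6u_i+x_i)\ \le\ 1+6\Theta+4\sum_ix_i .$$

By (6) we have the following lemma, which completes the proof of Theorem 1.

**Lemma 7** *Strategy 3 costs at most $1+6\Theta+12\sigma$.*

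## 5 Upper Bounds for Doubling Metrics

A metric has *doubling constant* $\lambda$ if every ball can be covered by $\lambda$ balls of half the radius. Finite subsets of a Euclidean space have a doubling constant that depends only on the dimension.

**Theorem 2** *For every $\varepsilon>0$ and $\lambda$ there is a constant $C$ such that, whenever the metric on the depot and the customers has doubling constant $\lambda$,*

$$OPT\ \le\ LB+\Bigl(\frac1{e-1}+\varepsilon\Bigr)R+C\Delta\ \le\ \Bigl(\frac e{e-1}+\varepsilon\Bigr)LB+C\Delta .$$

Proof. Let $\rho\in(0,1)$, to be chosen below. For each $j\ge0$, partition the customers with $2^{-j-1}\Delta<d(v)\le2^{-j}\Delta$ into cells of diameter at most $\rho2^{-j-1}\Delta$. At most $N_0=\lambda^{\lceil\log_2(4/\rho)\rceil}$ cells are needed for each $j$. Choose a customer $c_P$ in every cell $P$. Then

$$dist(u,v)\le\rho\,d(v)\ \text{ for } u,v \text{ in one cell},\qquad\Gamma:=\sum_Pd(c_P)\le2N_0\Delta. \tag{8}$$

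Take any outcome of Lemma 2 for these cells. Let $D_P$ be the demand in $P$, let $I_P$ index the walks with peaks in $P$, and let $D_*=0$. Then $\bigl||I_P|-n_P\bigr|<1$, so Lemma 3 applies.

Put $A=\sum_P2n_Pd(c_P)$. By (8),

$$A\le(1+\rho)R,\qquad sp\le\rho(A+\Gamma).$$

Since $\sqrt y\le\rho y+1/\rho$ for $y\ge0$, we also have

$$\sum_Pd(c_P)\sqrt{|I_P|+1}\le\rho\,(A/2+2\Gamma)+\Gamma/\rho .$$

Lemma 3 now gives

$$OPT\le LB+(\kappa_m+1/M+C_1\rho)(1+\rho)R+C_1\Gamma/\rho,$$

where $C_1$ depends only on $m$ and $M$. Choose $m$ and $M$ so that $\kappa_m+1/M\le1/(e-1)+\varepsilon/2$, and then choose $\rho$ small enough. The second inequality of the theorem follows from $R\le LB$. □

When all demands are at most 1, let $OPT_u$ be the optimal cost if every customer must be served by a single tour.

**Theorem 3** *For every $\varepsilon>0$ and $\lambda$ there is a constant $C$ such that $OPT_u\le(2+\varepsilon)LB+C\Delta$ whenever all demands are at most 1 and the metric on the depot and the customers has doubling constant $\lambda$. The factor 2 cannot be reduced, even in the plane.*

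The proof uses the same decomposition and is given in Appendix A.

## 6 Lower Bound

We now show that the factor in Theorem 2 is exact.

**Theorem 4** *There is a sequence of instances in the Euclidean plane with $\Delta\le2$, $LB\to\infty$ and $OPT/LB\to e/(e-1)$. The limit is the same if $LB$ is replaced by the optimal cost with load transfers.*

Proof. Fix an integer $n$ and put the depot at the origin. Let $\eta>0$ be such that $1,\frac12,\dots,\frac1{n+1}$ are integer multiples of $\eta$, and $\eta\le1/(4n^2(n+1))$.

For $j=1,\dots,n$, *zone* $j$ has $2j$ *rows*. Row $y\in\{1,\dots,2j\}$ consists of the customers $(x,y\eta)$, where $x$ is a multiple of $\eta$ in $[\frac1{j+1},\frac1j)$. Each customer of zone $j$ has demand $\eta(j+1)/2$. Thus a row has demand $1/(2j)$, and a customer with abscissa $x$ has demand at least $\eta/(2x)$. The number of customers is $\Lambda/\eta$, where

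$$\Lambda=\sum_{j=1}^n\frac{2j}{j(j+1)}=\sum_{j=1}^n\frac2{j+1}.$$

We add vertices $o_j=(1/j,0)$ without demand, for $j=1,\dots,n+1$.

We first describe a plan with transfers. Send $n$ full vehicles to $o_{n+1}$. In general, $j$ full vehicles leave $o_{j+1}$, serve $j$ different rows of zone $j$, and reach $o_j$ with $j-\frac12$ units. There $j-1$ of them are refilled and go on, while the other waits with half a unit. When they return empty, the $j$ vehicles share this half unit and serve the other $j$ rows on their way back to $o_{j+1}$.

Passing along a row of zone $j$ costs at most $\frac1{j(j+1)}+4n\eta$, and there are $n(n+1)$ rows in all. The trips between $r$ and $o_{n+1}$ cost less than 2. Hence the plan costs at most $\Lambda+3$, and

$$LB\le\Lambda+3. \tag{9}$$

Next consider a tour of length $\ell$ without transfers. Let it serve fractions $\phi_1,\dots,\phi_q\in(0,1]$ of the demands of distinct customers $v_1,\dots,v_q$, listed by nonincreasing abscissa $x(v_s)$. Any two customers are at least $\eta$ apart. Shortcutting the tour to $r,v_1,\dots,v_s$ therefore gives $\ell\ge2x(v_s)+(s-1)\eta$, and so

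$$D(v_s)\ge\frac{\eta}{\ell-(s-1)\eta}.$$

The right side increases with $s$. With $\phi=\sum_s\phi_s$ and $p=\lfloor\phi\rfloor$, the capacity constraint gives

$$1\ \ge\ \sum_{s=1}^q\phi_sD(v_s)\ \ge\ \sum_{s=1}^p\frac{\eta}{\ell-(s-1)\eta}\ \ge\ \ln\frac{\ell+\eta}{\ell+\eta-p\eta}.$$

Thus $p\eta\le(1-1/e)(\ell+\eta)$. A tour that serves a customer has $\ell\ge2/(n+1)$, so

$$\eta\phi\ \le\ (1-1/e)\ell+2\eta\ \le\ \bigl(1-1/e+(n+1)\eta\bigr)\ell .$$

Over all tours of a solution, the values $\phi$ sum to $\Lambda/\eta$. Therefore

$$OPT\ \ge\ \frac{\Lambda}{1-1/e+(n+1)\eta}. \tag{10}$$

As $n\to\infty$ we have $\Lambda\to\infty$ and $(n+1)\eta\to0$. Also $LB\ge OPT/2\to\infty$. By (9) and (10), the lower limit of $OPT/LB$ is at least $e/(e-1)$, and Theorem 2 gives the matching upper limit. The optimal cost with transfers lies between $LB$ and $\Lambda+3$, so it yields the same limit. □

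The edges used by the plan form a series-parallel network. Restricting the vehicles to this network preserves (9) and (10). So the worst-case ratio is at least $e/(e-1)$ already for treewidth two.

## 7 Conclusions

We have shown that the cut lower bound is within a constant factor smaller than 2 of the optimal splittable cost on every network. In Euclidean space of fixed dimension at least two, the asymptotic worst-case factor is exactly $e/(e-1)$ for splittable demands and exactly 2 for unsplittable demands. Over all networks, the worst case for splittable demands lies between $e/(e-1)$ and $2-10^{-36}$. We leave open whether $OPT\le\frac e{e-1}LB$ and $OPT_u\le2LB$ hold on every network without an additive term.

## References

[1] K. Altinkemer and B. Gavish, Heuristics for delivery problems with constant error guarantees, *Transportation Science*, 24 (1990), 294–297.

[2] C. Archetti, N. Bianchessi and M. G. Speranza, Branch-and-cut algorithms for the split delivery vehicle routing problem, *European Journal of Operational Research*, 238 (2014), 685–698.

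[3] C. Archetti, M. W. P. Savelsbergh and M. G. Speranza, Worst-case analysis for split delivery vehicle routing problems, *Transportation Science*, 40 (2006), 226–234.

[4] T. Asano, N. Katoh and K. Kawashima, A new approximation algorithm for the capacitated vehicle routing problem on a tree, *Journal of Combinatorial Optimization*, 5 (2001), 213–231.

[5] A. Becker, A tight 4/3 approximation for capacitated vehicle routing in trees, arXiv:1804.08791, 2018.

[6] J. M. Belenguer, M. C. Martinez and E. Mota, A lower bound for the split delivery vehicle routing problem, *Operations Research*, 48 (2000), 801–810.

[7] J. Blauth, V. Traub and J. Vygen, Improving the approximation ratio for capacitated vehicle routing, arXiv:2011.05235, 2020.

[8] M. Charikar, S. Khuller and B. Raghavachari, Algorithms for capacitated vehicle routing, *SIAM Journal on Computing*, 31 (2001), 665–682.

[9] Z. Friggstad and C. Swamy, Approximation algorithms for regret-bounded vehicle routing and applications to distance-constrained vehicle routing, *Proc. 46th ACM Symposium on Theory of Computing*, 2014.

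[10] M. Haimovich and A. H. G. Rinnooy Kan, Bounds and heuristics for capacitated routing problems, *Mathematics of Operations Research*, 10 (1985), 527–542.

[11] S. Hamaguchi and N. Katoh, A capacitated vehicle routing problem on a tree, *Proc. ISAAC'98*, Lecture Notes in Computer Science 1533, Springer, 1998.

[12] J. He and G. Zhang, A better approximation algorithm for $k$-delivery traveling salesman problem, arXiv:2611.40818, 2026.

[13] C. Mathieu and H. Zhou, A PTAS for capacitated vehicle routing on trees, arXiv:2111.03735, 2021.

[14] G. Ozbaygin, O. Karasan and H. Yaman, New exact solution approaches for the split delivery vehicle routing problem, *EURO Journal on Computational Optimization*, 6 (2018), 85–115.

## Appendix A: Proof of Theorem 3

Let $0<\eta\le1/4$ and $\rho=\eta^2$. Take the cells and the decomposition from the proof of Theorem 2. By (8) and $|I_P|>n_P-1$, we have $2\sum_ih_i\ge(1-2\rho)R-2\Gamma$. Hence

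$$\sum_ix_i\le LB-(1-2\rho)R+2\Gamma. \tag{11}$$

**Step 1:** Call a customer *large* if its demand exceeds $\eta$, and *small* otherwise. Pack the large customers of each cell $P$ into unit bins so that all bins but at most one have load above $1/2$. The number of bins with load above $1/2$ is less than $2n_P$, and hence at most $2|I_P|+1$. Assign as many of them as possible to the walks of $I_P$, at most two to each walk.

At most two bins of the cell remain, and each gets its own tour to $c_P$. These tours cost at most $4\Gamma$. Every large customer will be reached by a round trip from the peak or center that holds its bin. By (8), these trips cost at most $\rho R/\eta=\eta R$. We may now regard the assigned bins as located at the peaks.

**Step 2:** Give a bin of load $s$ the *nominal size* $\min\{1,s+\eta\}$, and a small customer the nominal size $D(v)/(1-\eta)$. Place these sizes on the closed walks $W_i$, with the bins of $W_i$ consecutive at its peak. Cut each $W_i$ with period 1 and ground the new ends. Nominal sizes are at most $1+2\eta$ times the true sizes. So by Fact 1 and (8), some outcome adds at most $(1+2\eta)(1+\rho)R$ to $w(H)$.

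**Step 3:** We repair the cuts that fall in bins. Let $c$ be their number on $W_i$. If $W_i$ has one bin, then $c\in\{0,1\}$. If it has two, their total nominal size is in $(1,2]$, and $c\in\{1,2\}$. Nothing is needed when $c=0$.

Otherwise undo these cuts. This refunds $2ch_i$ and merges $c+1$ pieces into one walk through the peak. Let $\theta_1,\theta_2\le1$ be the nominal sizes of the small customers on this walk before and after the peak. Let $b_1$ and $b_2$ be the nominal room left by the first and second bin, with $b_2=1$ if there is no second bin. Then

$$\theta_1+\theta_2\le b_1+b_2+c-1 .$$

We cut the walk again, counting only small customers.

* If $c=1$, cut it into two pieces of sizes at most $b_1$ and $b_2$.
* If $c=2$, cut it once on each leg, so that the first piece has size $\min\{b_1,\theta_1\}$ and the last has size $\min\{b_2,\theta_2\}$. The middle piece has size $(\theta_1-b_1)^++(\theta_2-b_2)^+\le1$.

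At a new cut $y$, extend the piece on the depot side along the leg from $y$ to $p_i$, and ground it there. Ground the other end at $y$. This costs $2h_i$ plus the detour from $y$ to $p_i$. There is at most one new cut on each leg, so the repair adds at most $x_i$. The first and last pieces now both visit $p_i$, and they take the first and second bin, respectively.

**Step 4:** Assign each small customer entirely to the piece containing the start of its interval. Consider a piece whose small customers have nominal size $y$. If $y=0$, it receives no small customer. Otherwise it receives a true load of at most $(1-\eta)y+\eta\le1$ from them. If it also holds a bin of load $s$, then $y>0$ implies $s+\eta+y\le1$. So every tour is feasible.

By (11) and $R\le LB$, the total cost is at most

$$LB+(1+2\eta)(1+\rho)R+\sum_ix_i+\eta R+4\Gamma\ \le\ (2+4\eta)LB+6\Gamma .$$

Taking $\eta\le\varepsilon/4$ and using (8) proves the upper bound.

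For tightness, place $2n$ customers of demand $\frac12+\frac1{2n}$ arbitrarily close to a point at distance 1 from the depot. No two fit in one vehicle, so $OPT_u$ is arbitrarily close to $4n$. With splitting, $n+1$ vehicles suffice, so $LB$ exceeds $2(n+1)$ by an arbitrarily small amount at most. As $n\to\infty$, this rules out every factor below 2. □
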